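# The Price of Non-Affine Evolution for the Myopic Policy in Monotone Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study restless bandits with $n\ge2$ identical arms, one of which is played at each time. A played arm in state $s$ earns $R(s)$, and then jumps to the top state with probability $p(s)$ and to the bottom state otherwise. An idle arm moves to $\tau(s)$. We assume that $p$ and $R\ge0$ are nondecreasing and affine, but let $\tau$ be any nondecreasing map with Lipschitz constant at most $b\le1$. We prove that the worst-case ratio of the optimal reward to the myopic reward is, up to absolute constants,**
$$\min\{n^{1/2},\ (1-\delta)^{-1/2},\ H^{1/3},\ (1-b)^{-1/3}\},$$
**where $\delta$ bounds the total increase of $p$ and $H$ is the discounted length of the horizon. The lower bound needs only an affine $\tau$ clipped at the bottom state. For the long-run average reward with $p<1$, the supremum of the ratio over all $n$ and all such instances is exactly 2.**

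## I. Introduction

In a multi-armed bandit problem, a player repeatedly divides a limited number of plays among arms with random rewards. If idle arms are frozen, Gittins' index rule maximizes the infinite-horizon discounted reward [1]. If they keep evolving, as in Whittle's restless model [2], the problem is PSPACE-hard [3]. It is therefore useful to know when simple rules work, and how badly they can fail.

The *myopic* policy plays an arm with the best immediate reward. It is optimal for identical, positively correlated two-state Markov channels [4], [5]; see [6] for a survey of later sufficient conditions. Mansourifard, Javidi and Krishnamachari [7] abstracted the channel model into a reward $R$, a reset probability $p$ and an idle evolution $\tau$. Their theorem states that the myopic policy is optimal if all three are increasing and affine, $\tau$ is a contraction, and the slopes and the discount factor satisfy a further inequality. They ask about non-affine evolution.

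We determine, up to absolute constants, what can be guaranteed when $\tau$ is an arbitrary monotone contraction, the further inequality is not imposed, and $p$ and $R\ge0$ remain monotone and affine. No constant factor survives. Clipping an affine $\tau$ at the bottom state can cost the myopic policy a factor of order $\sqrt n$, or of order $T^{1/3}$ over $T$ undiscounted steps. The better policy leaves its winners idle and collects more of them before the untried arms expire. We prove a matching upper bound in all parameters simultaneously. For the long-run average reward with $p<1$, we show that the worst-case factor is exactly 2.

Earlier approximation results concern different models. Liu and Zhao [8] bound the approximation factor for identical two-state channels, where $\tau$ is affine. Guha, Munagala and Shi [9] exhibit an $\Omega(n)$ gap for the myopic policy with non-identical channels, and give another policy that is a 2-approximation for the average reward of their monotone bandits. Kleinberg and Immorlica [10] obtain a factor 2 for greedy play of non-identical arms that recharge concavely and have a single reset state. Ghosh et al. [11] give bad instances for Whittle's policy using general multi-state arms.

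Besides [7], the closest model is that of Liu, Weber and Zhao [12]. They allow non-Markovian reset processes and show that, for identical arms, the myopic policy is asymptotically optimal as the fraction of played arms vanishes. In our examples the arm depends on $n$, so a limit of that kind cannot be uniform over our class. To our knowledge, the worst-case ratios for this class have not been determined before. Our proofs do not rely on any of the cited results.

Section II defines the model, and Section III gives basic estimates for the two policies. Section IV treats the finite horizon and Section V the average reward. Section VI concludes.

## II. Problem Formulation

There are $n\ge2$ arms. We rescale the state interval to $[0,1]$ and order the initial states as $s_1\ge\dots\ge s_n$. At each time $t=1,\dots,T$, one arm is played.

- A play in state $s$ earns $R(s)$.
- With probability $p(s)$ the play is a *success* and the arm jumps to 1. Otherwise it is a *failure* and the arm jumps to 0.
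- Every other arm moves from its state $s$ to $\tau(s)\in[0,1]$.

The reward at time $t$ is multiplied by $\beta^{t-1}$, where $0\le\beta\le1$. We write $p_0=p(0)$, $p_{max}=p(1)$ and
$$H=\sum_{t=1}^T\beta^{t-1}.$$
For parameters $\delta,b\in[0,1]$, we assume the following.

*C1:* $p$, $R$ and $\tau$ are nondecreasing.

*C2:* $p$ and $R$ are affine, $R\ge0$, and $p_{max}-p_0\le\delta$.

*C3:* $|\tau(x)-\tau(y)|\le b|x-y|$ for all $x,y$.

Compared with conditions C1–C3 of [7], we have removed the affinity of $\tau$. We have added $R\ge0$ so that ratios of rewards are meaningful.

## III. Optimal Policy and the Myopic Policy

Let $V$ be the largest expected discounted reward of any policy. Let $G$ be that of the myopic policy, which plays an arm in the highest state. Arms in equal states are interchangeable, so we may assume that the myopic policy replays an arm after each success.

Scaling $R$ leaves $V/G$ unchanged, and adding a nonnegative constant to $R$ cannot increase it. **We therefore take $R(s)=s$**, so that $G\le V\le H$.

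Write $\tau^j$ for the $j$th iterate of $\tau$, and set
$$f(j)=\tau^j(0),\qquad \sigma_j(s)=\tau^j(s)-f(j),\qquad d(s)=s-\tau(s).$$
Conditions *C1* and *C3* give three facts.

- $f$ is nondecreasing and concave, with $f(0)=0$.
- $\sigma_j(s)$ is nonnegative, nondecreasing in $s$, and nonincreasing in $j$.
- $d$ is nondecreasing, and $d(\tau^j(1))\ge0$ for every $j$.

We cut the sequence of plays of each arm after every failure and call the pieces *spells*. The first play of a spell is its *opening*. For the myopic policy, spells are the transmission periods of [4]. Other policies may interleave them. Define
$$L=\sum_{j=1}^{T-1}\beta^jp_{max}^{j-1},\qquad g(x)=x+Lp(x)=\alpha+\lambda x,\qquad k=\lceil H/2\rceil,$$
where $\alpha=p_0L$ and $\lambda=1+(p_{max}-p_0)L$.

*Lemma 1:* The following bounds hold for expected discounted rewards, conditionally on the past.

(i) Under any policy, a spell opened at time $t$ in state $x$ earns at most $\beta^{t-1}g(x)$.

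(ii) Under any policy, the remainder of an unfinished spell whose arm is now in state $x$ earns at most $g(x)$.

(iii) Under the myopic policy, a spell opened at a time $t\le k$ in state $x$ earns at least $g(x)/4$.

*Proof:* For $j\ge1$, play number $j+1$ of the spell occurs with probability at most $p(x)p_{max}^{j-1}$. It occurs no earlier than time $t+j$, in a state at most 1. This proves (i).

An arm in an unfinished spell has a state of the form $\tau^j(1)$, which idling cannot raise. The same argument therefore proves (ii).

In (iii), the spell earns exactly
$$\beta^{t-1}\Big(x+p(x)\sum_{j=1}^{T-t}\beta^jp_{max}^{j-1}\Big).$$
For $t\le k$ we have $\beta^{t-1}\ge1-(1-\beta)H/2\ge1/2$. The sum is at least $L/2$, because $T-t\ge(T-1)/2$ and its terms are nonincreasing. ■

## IV. Worst-Case Ratio of the Myopic Policy

With negative powers of 0 read as $\infty$, let
$$\Lambda=\min\{n^{1/2},\ (1-\delta)^{-1/2},\ H^{1/3},\ (1-b)^{-1/3}\}.$$

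*Theorem 1:* The following hold with an absolute constant $C$; one may take $C=1100$.

(a) For every choice of $n,T,\beta,\delta,b$, some instance satisfying *C1–3* has $G>0$ and $V\ge\Lambda G/C$.

(b) Every instance satisfying *C1–3* has $V\le C\Lambda G$. With $R(s)=s$, it also has $V\le C\max\{G,G^{3/2}\}$.

(c) Suppose in addition that, for some $\kappa\ge1$,
$$\tau(x)-\tau(y)\ge\big(1-\kappa(1-b)\big)(x-y)\quad\text{for all }x\ge y.$$
Then $V\le C\kappa G$. In particular, $V\le CG$ if $\tau$ is affine.

*Proof of (a):* If $\Lambda<8$, any instance with $G>0$ will do. Otherwise, let $K$ be the largest multiple of 8 not exceeding $\Lambda$, so that $K\ge\Lambda/2$. Put $\varepsilon=K^{-3}$ and
$$p(s)=(1-K^{-2})s,\qquad \tau(s)=\max\{0,\ (1-\varepsilon)s-\varepsilon\}. \tag{1}$$
Start every arm at $4/K$. Since $K\le\Lambda$, conditions *C1–3* hold, $n\ge K^2$, $T\ge K^3$ and $1-\beta\le\varepsilon$. State 0 is absorbing. An idle arm loses at most $2\varepsilon$ per step, and it loses at least $\varepsilon$ unless it reaches 0.

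Consider any policy that replays an arm after each success. After $4K^2$ steps, every arm is at 0 except possibly the one that has just succeeded. The spell of that arm has $K^2$ further plays in expectation. Hence $G\le5K^2$.

Now consider a policy that first plays $K^2$ distinct arms once each. Each is played in a state at least $2/K$, so the plays succeed independently with probability at least $1/K$. The number $Z$ of successes has mean at least $K$ and variance at most its mean. By Chebyshev's inequality, $P(Z<K/2)\le4/K\le1/2$.

If $Z\ge K/2$, the policy picks $K/8$ of the successful arms and plays each for a block of $K^2$ consecutive steps. It finishes by time $K^2+K^3/8\le K^3/4$. Thus every block starts in a state at least $1/2$, and every discount weight used is at least $3/4$. Before discounting, each block earns in expectation at least
$$\frac12\sum_{j=0}^{K^2-1}(1-K^{-2})^j\ge\frac{K^2}4.$$
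Therefore
$$V\ge\frac12\cdot\frac K8\cdot\frac34\cdot\frac{K^2}{4}=\frac{3K^3}{256},\qquad\text{and}\qquad \frac VG\ge\frac{3K}{1280}\ge\frac{\Lambda}{1000}.\quad■$$

*Proof of (b) and (c):* Lemma 2 shows what a small value of $G$ implies about the instance. Lemma 3 then bounds the reward of all spells except a few that are opened early. Lemma 4 shows that if many early openings succeed, then $\tau$ must pull idle arms down quickly. Lemma 5 uses this to limit how long a stock of winners can last.

We may take $\delta=p_{max}-p_0$. We first dispose of two easy cases. If $G\ge H/16$, then $V\le16G$.

Next suppose $H\le2$. If $T=1$, then $V=G$. If $T\ge2$, the first two myopic plays give
$$G\ge s_1+\beta\max\{p_0,f(1)\}.$$
Put $y=s_1+p_0+f(1)$, so that $\beta y\le2G$. Under any policy, until the first success, all states at time $t$ are at most $s_1+(t-1)f(1)$. Both the state and the success probability are then at most $ty$. Hence the expected undiscounted reward at time $t$ is at most $t^2y$, and
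$$V\le s_1+\beta y\sum_{j=0}^{T-2}(j+2)^2\beta^j\le s_1+4H^3\beta y\le65G.$$
Here we used $(j+2)^2\le4\binom{j+2}2$ and expanded $H^3$ in powers of $\beta$.

From now on, assume $H>2$ and $G<H/16$. Define
$$D=\begin{cases}0&\text{if }L\ge8G,\\ \lfloor4G\rfloor&\text{otherwise,}\end{cases}\qquad \ell=k-D,\qquad\nu=\min\{n,\ell\}.$$
Then $D<H/4<\ell\le H$. Also $\ell\ge2$, since either $D\ge1$ or $\ell=k$. Let $u_j=\sigma_{D+j-1}(s_j)$ for $j\le n$, and $u_j=0$ for $j>n$. This sequence is nonincreasing.

*Lemma 2:* We have
$$\alpha\ell\le8G,\qquad\lambda\sum_{j\le\ell}u_j\le8G,\qquad\lambda\ell f(\nu)\le32G. \tag{2}$$

*Proof:* Let $x$ range over the states of the myopic openings up to time $k$. Lemma 1(iii) gives
$$E\sum g(x)\le4G. \tag{3}$$
Let $A$ be the event that at most $D$ of the first $k$ myopic plays are not openings. We claim that $P(A)\ge1/2$.

If $L\ge8G$, then by (3) the expected number of successful openings up to time $k$ is at most $4G/L\le1/2$. Here $L>0$ because $H>2$. If no such opening succeeds, $A$ holds.

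If $L<8G$, note that each non-opening up to time $k$ earns at least $1/2$ after discounting. Their expected number is thus at most $2G$, and Markov's inequality gives $P(A^c)\le2G/(D+1)\le1/2$.

On $A$, for each $j\le\ell$, the $j$th opening occurs at a time $t\in[j,j+D]$. If $j\le n$, one of the arms $1,\dots,j$ is still unplayed, and its state is at least $\sigma_{t-1}(s_j)\ge u_j$. Moreover, some arm has been idle for the last $\min\{j,n\}-1$ steps, and its state is at least $\phi_j=f(\min\{j,n\}-1)$. The myopic choice is at least as high as both. By (3),
$$\sum_{j\le\ell}\big(\alpha+\lambda\max\{u_j,\phi_j\}\big)\le8G.$$
Finally, $\phi_j$ is concave in $j$ and $\nu\ge2$, so $\sum_{j\le\ell}\phi_j\ge\ell f(\nu-1)/2\ge\ell f(\nu)/4$. ■

Fix an optimal policy. Call one of its spells *early* if it is the first spell of its arm and is opened at a time $t\le D$.

*Lemma 3:* The spells that are not early earn at most $736G$ in expectation.

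*Proof:* Let $j_t$ be the number of consecutive steps for which the arm played at time $t$ has just been idle. An opening at time $t$ has state $f(j_t)+e_t$, where $e_t=\sigma_{t-1}(s_i)$ if this is the first play of arm $i$, and $e_t=0$ otherwise. By Lemma 1(i), it suffices to bound
$$\sum\beta^{t-1}\big(\alpha+\lambda f(j_t)+\lambda e_t\big)$$
on every sample path, where the sum runs over the openings that are not early.

The first terms sum to at most $\alpha H\le32G$.

For the second terms, $n-1$ arms are idle at each time, and each idle step of an arm is counted in at most one later $j_t$. Hence $\sum\beta^{t-1}j_t\le nH$. Since $j_t<t$, this sum is also at most $H^2$. It is therefore at most $4\nu H$. Concavity gives $f(j)\le(1+j/\nu)f(\nu)$. So the second terms sum to at most $5\lambda Hf(\nu)\le640G$.

For the third terms, suppose arm $i$ is first played at time $t>D$, and put $j=\min\{i,t-D\}$. Then $\beta^{t-1}e_t\le\beta^{j-1}u_j$, and each value of $j$ arises at most twice. Moreover,
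$$\sum_{j\le T}\beta^{j-1}u_j\le Hu_\ell+\sum_{j\le\ell}(u_j-u_\ell)\le\frac H\ell\sum_{j\le\ell}u_j.$$
By (2), the third terms sum to at most $64G$. ■

If $D=0$, we are done. Assume $D\ge1$, so that $G\ge1/4$ and $L<8G$. By (2) we have $\alpha\le2$, and hence $(1-\delta)L=(1-p_{max})L+\alpha\le3$. It follows that
$$\lambda\le12G,\qquad(1-\delta)\lambda\le3,\qquad\lambda p_0\le3. \tag{4}$$

There are at most $m=\min\{n,D\}$ early spells. Let $z$ be the expected number of them whose opening succeeds. If $z=0$, they earn at most $D\le4G$ and we are done. Otherwise, put
$$N=p_0D+\sum_{i\le m}\tau^{2D}(s_i),\qquad\gamma=\max\Big\{\frac z{2mD},\ 1-b\Big\}\in(0,1].$$
For $i\le m$ we have $\tau^{2D}(s_i)\le u_i+f(2D)$. Concavity gives $mf(2D)\le2Df(m)\le2\ell f(\nu)$. Thus (2) and (4) yield
$$\lambda N\le12G+8G+64G=84G. \tag{5}$$

*Lemma 4:* Every state $w$ with $d(w)\ge0$ satisfies
$$\tau(w)\le(1-\gamma)w+\gamma N/z. \tag{6}$$

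*Proof:* Since $\tau$ and $d$ are nondecreasing, $\tau(x)\ge\min\{x,w\}-d(w)$ for every $x$. Induction, using $d(w)\ge0$, gives
$$\tau^j(x)\ge\min\{x,w\}-j\,d(w).$$
Suppose arm $i$ has an early opening at time $t$, in state $x=\tau^{t-1}(s_i)$. Taking $j=2D-t+1$, we obtain
$$wp(x)\le p_0+\min\{x,w\}\le p_0+\tau^{2D}(s_i)+2D\,d(w).$$
The early openings use at most $m$ arms, each once. Summing over them and taking expectations gives
$$zw\le N+2mD\,d(w). \tag{7}$$
Hence $d(w)\ge\frac{z}{2mD}(w-N/z)$.

The iterates $\tau^j(w)$ decrease to a fixed point $w^*$. Applying (7) to $w^*$ gives $w^*\le N/z$. By *C3*,
$$d(w)\ge(1-b)(w-w^*)\ge(1-b)(w-N/z).$$
So $d(w)\ge\gamma(w-N/z)$ for either value of $\gamma$, which is (6). ■

*Lemma 5:* For every integer $r\ge0$, the early spells earn at most $108G+4r+\lambda ze^{-\gamma r}$ in expectation.

*Proof:* Up to time $D+r$ they earn at most $D+r$, so we may assume $D+r<T$.

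For $t>D$, call an arm *live* if it has an early spell that is unfinished at the start of step $t$. Let $M_t$ be the sum of the states of the live arms. The number of live arms is at most $D$, and its expectation is at most $z$. In particular, $EM_{D+1}\le z$.

A live arm has a state $x$ of the form $\tau^j(1)$, so (6) applies when it is idle. If it is played, its expected contribution to $M_{t+1}$ is
$$p(x)\le(1-\gamma)x+\gamma+p_0.$$
Only one arm is played, so
$$EM_{t+1}\le(1-\gamma)EM_t+\gamma(N+1)+p_0.$$
Iterating gives
$$EM_{D+r+1}\le ze^{-\gamma r}+N+1+p_0r.$$
By Lemma 1(ii), the early spells earn at most $D+r+\alpha D+\lambda EM_{D+r+1}$ in total. Now use $D\le4G$, $\alpha\le2$, (4) and (5). ■

Lemmas 3 and 5 give, for every integer $r\ge0$,
$$V\le844G+4r+\lambda ze^{-\gamma r}. \tag{8}$$
Put $Q=\lambda z/\gamma$ and $\xi=\gamma^2Q$, and choose $r=\lceil\gamma^{-1}\ln(1+\xi)\rceil$. We use $4\le16G$ and the elementary inequalities
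$$\frac{\xi}{1+\xi}\le\ln(1+\xi)\le\min\{\xi^{1/2},\,3\xi^{1/3}\}.$$
Then (8) becomes
$$V\le860G+\frac5\gamma\ln(1+\xi)\le860G+5\min\Big\{Q^{1/2},\ 3\Big(\frac Q{1-b}\Big)^{1/3}\Big\}.$$
The definition of $\gamma$ gives $Q\le2\lambda mD\le8\lambda mG$. By (4) and $m\le\min\{n,4G\}$,
$$Q\le96G^2\min\{n,\ (1-\delta)^{-1},\ 4G\}.$$
Consequently,
$$V\le860G+110G\min\{n^{1/2},\ (1-\delta)^{-1/2},\ G^{1/2},\ (1-b)^{-1/3}\}. \tag{9}$$
If $G\le H^{2/3}$, then $G^{1/2}\le H^{1/3}$ in (9). Otherwise, $V\le H\le H^{1/3}G$ directly. This proves (b).

For (c), let $b'=1-\kappa(1-b)$. If $b'<1/2$, then $(1-b)^{-1}<2\kappa$ and (9) suffices.

If $b'\ge1/2$, the state of an early opening of arm $i$ satisfies
$$f(t-1)+\sigma_{t-1}(s_i)\le(b')^{-2D}\tau^{2D}(s_i).$$
Hence $z\le(b')^{-2D}N\le e^{4D\kappa(1-b)}N$. Taking $r=\lceil4D\kappa\rceil$ in (8) and using (5) gives $V\le944G+64\kappa G$. ■

*Remark 1:* The map $\tau$ in (1) is within $K^{-3}$ of the affine map $(1-\varepsilon)s$. The example defeats every policy that stays with a winner, including every index policy whose index is strictly increasing in the state. It also shows that the exponent $3/2$ in (b) cannot be lowered.

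*Remark 2:* In our notation, the further inequality of [7] is $\beta b(1+\beta\delta)\le1$. It forces $\min\{\beta,b,\delta\}\le4/5$, and hence $\Lambda\le\sqrt5$. So either this inequality or the affinity of $\tau$ keeps the ratio bounded, while removing both does not.

*Remark 3:* Without the affinity of $R$, the affinity of $p$, or *C3*, the ratio is unbounded even for $n=2$, $T=4$ and $\beta=1$. Start both arms at 0, let $\eta>0$ be small, and take respectively:

- $R(s)=\max\{\eta s,\,s-1/2\}$, $p\equiv0$ and $\tau(s)=(1+s)/2$;
- $R(s)=s$, $p(s)=\mathbf 1\{s>\eta/2\}$ and $\tau(s)=(\eta+s)/2$;
- $R(s)=s$, $p\equiv0$ and $\tau(s)=\min\{1,\,\eta+s/\eta\}$.

In each case, the myopic policy alternates and earns at most $3\eta$. The sequence of arms $1,1,2,2$ earns at least $1/4$.

## V. Long-Run Average Reward

The loss in (1) is transient. We now find the largest loss that can persist. Let $\beta=1$, write $V_T$ and $G_T$ for the two rewards at horizon $T$, and put
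$$\bar V=\limsup_{T\to\infty}V_T/T,\qquad\bar G=\liminf_{T\to\infty}G_T/T.$$
Part (a) below is a short argument in the style of the throughput bounds of [4], [8]. The main point is that it is tight.

*Theorem 2:* Let $R(s)=s$.

(a) Under *C1–3* with $p_{max}<1$, we have $\bar G\ge\bar V/(1+\bar V)\ge\bar V/2$.

(b) For every $n\ge2$ and $\eta>0$, there is such an instance, with $b<1$, in which $G_T/T\le1/2+\eta$ for all $T$, while a single policy has lower limiting average reward at least $1-2/\lfloor\sqrt n\rfloor-\eta$.

Thus the supremum of $\bar V/\bar G$, over all $n$ and all such instances with $\bar V>0$, is 2.

*Proof of (a):* Define $g$ using $L=1/(1-p_{max})$, which preserves Lemma 1(i). Let $\phi=f(n-1)$.

Apart from at most $n$ first spells, a spell opened at time $t$ starts in state $f(j_t)$. Also $\sum_{t\le T}j_t\le(n-1)T$. By concavity,
$$V_T\le ng(1)+E\sum_{t\le T}g(f(j_t))\le ng(1)+Tg(\phi).$$
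Hence $\bar V\le g(\phi)$.

From time $n$ on, the myopic policy always plays in a state at least $\phi$. Let $q_t$ be the probability that its play at time $t-1$ succeeds. For $t\ge n$, its expected reward at time $t$ is at least $\phi+(1-\phi)q_t$, and
$$q_{t+1}\ge p_{max}q_t+p(\phi)(1-q_t).$$
Averaging over $t$ shows that the lower limiting average of $q_t$ is at least $Lp(\phi)/(1+Lp(\phi))$. Therefore
$$\bar G\ge\frac{\phi+Lp(\phi)}{1+Lp(\phi)}\ge\frac{g(\phi)}{1+g(\phi)}\ge\frac{\bar V}{1+\bar V}.\quad■$$

*Proof of (b):* Let $B>n$ be a large integer. Constants in $O(\cdot)$ may depend on $n$ but not on $B$. Put $\mu=1/(nB)$ and $b=1-B^{-3}$. Start all arms at 0, and take
$$p(s)=(1-B^{-2})s,\qquad\tau(s)=b\min\{s+\mu/B,\ \max\{s,\mu\}\}.$$
Conditions *C1–3* hold, and $\tau(s)\ge bs$. By induction, $f(j)\le\min\{j\mu/B,\mu\}$ for all $j$, and $f(j)\ge b^jj\mu/B$ for $j\le B$.

The myopic policy may be taken to open the arms in cyclic order. Every opening has state at most $\mu$. If none of the preceding $n-1$ openings succeeded, its state is at most $f(n-1)\le B^{-2}$.

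Let $U$ and $S$ be the expected numbers of openings and of successful openings up to time $T$. Then
$$S\le B^{-2}U+n\mu S,\qquad T-U\le B^2S.$$
Since $n\mu=1/B$, these give $T-U\le T/(2-1/B)$. Hence
$$G_T/T\le(T-U)/T+\mu\le1/2+O(1/B).$$

The competing policy works in periods of length $B$. Each period begins with a *sweep*, in which arms $1,\dots,n$ are played once each. The policy then designates an arm that succeeded in the sweep, or arm 1 if none did, and plays it for the rest of the period.

Given the history to the end of a sweep, the arms behave independently through the next sweep. An undesignated arm is idle for $B-1$ steps between its two plays. We obtain the following estimates.

- An undesignated arm that failed succeeds in the next sweep with probability $1/(nB)-O(B^{-2})$.
- An undesignated arm that succeeded fails in the next sweep with probability $O(B^{-2})$.
- A designated arm that succeeded also succeeds in all its plays through the next sweep with probability at least $(bp_{max})^B\ge1-1/B-B^{-2}$.

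Let $Y$ and $Y'$ be the numbers of successes in two consecutive sweeps. They evolve approximately as a classical machine-repair queue. Precisely, for $0\le j<n$ and uniformly in the history,
$$\begin{aligned}
P(Y'>j\mid Y=j)&\ge\frac{n-1-j}{nB}-O(B^{-2}),\\
P(Y'\le j\mid Y=j+1)&\le\frac1B+O(B^{-2}),\\
P(Y'\le j\mid Y\ge j+2)&=O(B^{-2}).
\end{aligned}$$

Let $(\pi_j)$ be any limit point of the expected empirical distribution of $Y$ as the number of periods grows. On every path, the numbers of upward and downward crossings of the level $j+1/2$ differ by at most one. Hence
$$\pi_{j+1}\ge\Big(1-\frac{j+1}n\Big)\pi_j-O(1/B).$$
For $0\le j<\lfloor\sqrt n\rfloor$ we have $\prod_{i=1}^j(1-i/n)\ge1/2$, so $\pi_j\ge\pi_0/2-O(1/B)$. Summing over these $j$ gives
$$\pi_0\le2/\lfloor\sqrt n\rfloor+O(1/B).$$
A period with $Y\ge1$ earns $B-O(1)$ in expectation. The lower limiting average reward is therefore at least $1-2/\lfloor\sqrt n\rfloor-O(1/B)$. Taking $B$ large completes the proof. ■

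## VI. Conclusion

We have measured how far the guarantee of [7] extends to arbitrary monotone contractions, with $p$ and $R\ge0$ still monotone and affine. Over a finite horizon, the worst-case loss of the myopic policy is a factor $\Theta(\Lambda)$, and a single kink in $\tau$ attains it. For the long-run average reward with $p_{max}<1$, the worst-case factor is exactly 2. Both lower bounds come from keeping successful arms in reserve, which the myopic policy never does.

We have not optimized the constant in Theorem 1. The exact average-reward ratio for each fixed $n$ remains open, as do the corresponding ratios when several arms are played at a time.
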